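\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{cor}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1. }}

\title{Synchronized Traveling Salesmen at a Fixed Headway\\ and Nowhere-Zero Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the synchronized traveling salesman problem of Pap and Varny\'u, each of several agents must visit every node of a graph, and no two may crash. We call a solution cyclic if the agents follow one common tour, evenly spaced in time, and we ask for the smallest possible spacing, the headway. Pap and Varny\'u achieved headway 4 in 3-edge-connected cubic graphs.

We show that once edges may be subdivided, the headway is governed by nowhere-zero flows. Every 2-edge-connected graph of maximum degree at most 3 has headway at most 5, and at most 3 if it is planar. The bound 4 holds for all 2-edge-connected graphs of maximum degree at most 3 if and only if Tutte's 5-flow conjecture is true. For sufficiently long subdivisions of a 2-edge-connected graph with arbitrary degrees, we determine the headway exactly. In the cubic case it is the flow number minus one.
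\end{abstract}

\section{Introduction}

This paper connects the scheduling of synchronized salesmen with the theory of integer flows.

We begin with the synchronized traveling salesman problem (Pap, Varny\'u \cite{PV}). Here $k$ agents each tour all $n$ nodes of a graph within a common time horizon $T$, without ever meeting in a node or on an edge. Pap and Varny\'u prove that $T/k\ge 4$ in trees with at least three nodes, and that $T/k=4$ can be achieved in every 3-edge-connected cubic graph. For general 2-edge-connected graphs their results give $T/k\le 4n-6$. All their constructions with bounded $T/k$ have the same form: one tour is chosen, and the agents run along it at regular intervals, like trams on a circular line. We call such a solution cyclic, and we call the interval, which equals $T/k$, its headway.

Their model is motivated by flows over time, where edges have lengths. So it is natural to ask whether headway 4 survives when the edges of a cubic graph are replaced by paths of arbitrary lengths. Their construction does not apply, since it is built on a 2-factor, which subdivision usually destroys.

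The answer comes from nowhere-zero flows. Tutte \cite{Tutte} conjectured that every bridgeless graph has a nowhere-zero 5-flow, and Seymour \cite{Seymour} proved this with 6 in place of 5. We prove that every 2-edge-connected subcubic graph has a cyclic solution with $T/k\le 5$, and with $T/k\le 3$ if it is planar. The bound 4 of Pap and Varny\'u extends to the whole class, by cyclic solutions, exactly if Tutte's conjecture holds. Thus the worst headway in this class is 4 if the conjecture is true, and 5 if it is false. We do not decide the conjecture. For long subdivisions of graphs with arbitrary degrees we give an exact characterization of the headway. All our lower bounds concern cyclic solutions only.

Some other lines of research are related. A tour with headway $p$ visits each node at most $p$ times, so it gives a $p$-walk (Jackson, Wormald \cite{JW}), but $p$-walks involve no timing. The same collision rules appear in pebble motion with rotations (Yu, Rus \cite{YR}; McManamon, Yu \cite{MY}), where the task is to reach one target configuration. Describing a schedule by event times modulo a period is standard in periodic timetabling (Serafini, Ukovich \cite{SU}). We know of no earlier connection between synchronized tours and nowhere-zero flows.

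\section{Problem Setting}

The graph $G=(V,E)$ on which the agents move is simple and connected, with $n\ge 3$ nodes. Auxiliary graphs may have parallel edges. A graph is {\bf subcubic} if all degrees are at most 3. The set of edges with exactly one end in $X\subseteq V$ is denoted by $\delta(X)$.

We recall the notions of \cite{PV}. A {\bf tour} with time horizon $T$ is a surjective map $w:\Z_T\to V$ such that $w(t)$ and $w(t+1)$ are always equal or adjacent. An {\bf agency} consists of $k$ tours $a_1,\dots,a_k$ with the same $T$. It is {\bf feasible} if no two agents crash, that is, occupy the same node at the same time or traverse an edge in opposite directions in the same step. Its {\bf strength} is $\alpha=\max\{n/k,T/n\}$, and a feasible agency has $\alpha\le T/k$.

\begin{defn}
An agency is {\bf cyclic} with {\bf headway} $p$ if $T=pk$ and there is a tour $w$ with $a_i(t)=w(t-(i-1)p)$ for all $i$ and $t$. The headway $h(G)$ of the graph is the least positive integer $p$ for which a feasible cyclic agency exists.
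\end{defn}

A single agent shows that $h(G)\le 2n-2$. Also, $h(G)=1$ if and only if $G$ is Hamiltonian.

\begin{problem}\label{main}
How large can $h(G)$ be for a 2-edge-connected subcubic graph $G$? What determines the headway of a graph whose edges are replaced by long paths?
\end{problem}

We will construct cyclic agencies by specifying when each edge is used. Fix $p$, and call the elements of $\Z_p$ {\bf slots}. Suppose that each edge $e$ has a direction and a nonempty set $S(e)$ of slots. A pair $(e,s)$ with $s\in S(e)$ is a {\bf passage}. It means that some agent traverses $e$ between times $t$ and $t+1$ whenever $t\equiv s \pmod p$. The passage is a {\bf departure} at the tail of $e$ and an {\bf arrival} at its head.

\begin{defn}
A node obeys the {\bf node rule} if it has the same number $m\ge1$ of arrivals and departures, the arrivals are in distinct slots, represented by integers $s_1<\dots<s_m<s_{m+1}:=s_1+p$, and each {\bf window} $(s_i,s_{i+1}]$ contains the slot of exactly one departure. This departure is the {\bf successor} of the arrival in slot $s_i$. If all nodes obey the rule, then the directions and slot sets form a {\bf timetable}.
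\end{defn}

The rule is preserved when all slots are translated by the same amount. A node with a single arrival may use any departure slot. A node with arrival set $A$ may always use the departure set $A+1$, in which case nobody waits. It may also use $A$ itself, in which case each agent leaves as the next one comes in.

\begin{claim}\label{single}
If $G$ has a timetable over $\Z_p$ whose passages form a single cycle under the successor map, then $h(G)\le p$.
\end{claim}

\pf{Claim \ref{single}}
Follow the cycle. After an arrival in slot $s_i$ with successor in slot $s\in(s_i,s_{i+1}]$, stay in the node at times $s_i+1,\dots,s$. This gives a tour $w$ whose time horizon is a multiple of $p$. The windows at a node are disjoint modulo $p$, so $w$ never occupies a node at two different times of $\Z_T$ that are congruent modulo $p$. Hence the shifts of $w$ by multiples of $p$ do not crash in a node. They do not crash in an edge, because each edge is used in one direction only. \qed

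\medskip

A {\bf flow} in a graph is an orientation together with integer edge values $f(e)$ such that inflow equals outflow at each node. Flows with values in $\Z_q$ are defined in the same way. A flow is {\bf nowhere-zero} if no value is 0, and it is a {\bf $q$-flow} if $|f(e)|<q$ for all $e$. The {\bf flow number} $\varphi(H)$ of a bridgeless graph $H$ is the least $q$ for which $H$ has a nowhere-zero $q$-flow. We use the following known facts, for which see Zhang \cite{Zhang}.

\begin{itemize}
\item[(F1)] Every nowhere-zero $\Z_q$-flow is congruent, edge by edge, to a nowhere-zero $q$-flow (Tutte).
\item[(F2)] Every bridgeless graph has $\varphi\le 6$ (Seymour \cite{Seymour}). Every bridgeless planar graph has $\varphi\le 4$ (the dual form of the Four Color Theorem \cite{AH}).
\item[(F3)] A bridgeless cubic graph has $\varphi\ge3$. It has $\varphi=3$ if and only if it is bipartite, and $\varphi\le4$ if and only if it is 3-edge-colorable.
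\item[(F4)] The 5-flow conjecture is equivalent to its restriction to 2-edge-connected cubic graphs.
\end{itemize}

\begin{defn}
The {\bf load} of a node $v$ under a flow $f$ is $\frac12\sum_{e\in\delta(v)}|f(e)|$. If all values of $f$ are positive, then an edge is {\bf light} if its value is 1, and {\bf heavy} otherwise.
\end{defn}

At a node of degree 3, the load is the largest of the three absolute values.

\section{Graphs with long edges}

\begin{thm}\label{long}
Let $p\ge1$, let $H$ be a connected loopless graph with at least one edge, and let $G$ arise from $H$ by replacing each edge $e$ with a path $P_e$ of length at least $p^2+3$. Then $h(G)\le p$ if and only if $H$ has a nowhere-zero flow in which every node has load at most $p$.
\end{thm}

The construction uses long paths to change one slot set into another.

\begin{claim}\label{convert}
Let $S,S'\subseteq\Z_p$ be nonempty sets of the same size. On a directed path with at least $p^2$ interior nodes, there are slot sets that start with $S$, end with $S'$, and satisfy the node rule at all interior nodes.
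\end{claim}

\pf{Claim \ref{convert}}
An interior node can leave the slot set unchanged. It can also replace one slot $s$ by $s-1$, provided that $s-1$ is not in the set. We show that $p^2$ such replacements suffice. We may assume $m:=|S|<p$.

Represent $S$ by $s_1<\dots<s_m$ in $[1,p]$, and $S'$ by $s'_1<\dots<s'_m$ in $[1-p,0]$. Extend the indices by $s_{i+m}=s_i+p$ and $s'_{i+m}=s'_i+p$. We maintain $s_i\ge s'_i$ for all $i$. If $s_i>s'_i$ and $s_i$ cannot be lowered, then $s_{i-1}=s_i-1\ge s'_i>s'_{i-1}$, and we try $s_{i-1}$ instead. This cannot fail all the way around, since $m<p$. So we can lower a slot until the two sequences agree. The number of replacements is $\sum_{i=1}^m(s_i-s'_i)\le m(2p-m)\le p^2$. \qed

\pf{Theorem \ref{long}}
Suppose first that such a flow exists. Orient $H$ so that it is positive. Among the positive flows with loads at most $p$, choose $f$ with the least sum of values. There is no directed cycle of heavy edges, since we could subtract 1 along it. So we can order the nodes of $H$ in such a way that every heavy edge points forward. Fix an Euler tour of the digraph that has $f(e)$ copies of each edge $e$.

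We process the nodes in this order. Each copy of $e$ gets a slot on the first edge of $P_e$ when the tail of $e$ is processed, and a slot on the last edge when its head is processed.

At a node $v$, choose disjoint slot sets $A_e$ of size $f(e)$ for the edges $e$ entering $v$. The load bound makes this possible. If $e$ is light, its only copy arrives in the only slot of $A_e$. If $e$ is heavy, its copies already have distinct slots on the first edge of $P_e$. We convert this set into $A_e$ by Claim \ref{convert}, and follow successors to find the arrival slot of each copy. Whenever a copy arrives at $v$ in slot $s$, we let the next copy in the Euler tour depart in slot $s+1$. Thus $v$ obeys the node rule.

At the end we fill in the paths of the light edges by Claim \ref{convert}. The successor map follows the Euler tour, so Claim \ref{single} gives $h(G)\le p$.

\medskip

For the converse we only use that each path has length at least $2p+2$, which holds as $p^2+3\ge2p+2$. Hence we may assume $p=h(G)$. Let $w=a_1$ be the tour of a feasible cyclic agency with headway $p$. Orient each path $P_e$. The number of forward traversals minus the number of backward traversals by $w$ is the same on all edges of $P_e$. Call it $f(e)$. Then $f$ is a flow in $H$. The times at which $w$ occupies a given node are distinct modulo $p$, so all loads are at most $p$.

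Assume that $f(e)=0$ for a path $P_e=x_0x_1\dots x_L$. Choose $t$ with $w(t)=x_{p+1}$. During $[t,t+p]$ agent 1 stays in the interior of $P_e$. Let $N(\tau)$ count the agents that are strictly between $x_0$ and agent 1 on $P_e$ at time $\tau$. Nobody can pass agent 1 without a crash, so $N$ changes exactly by the net number of crossings of $x_0x_1$. In $p$ consecutive steps the agents together perform each step of $w$ once. Therefore
$$N(t+p)-N(t)=f(e)=0.$$
The sets of occupied nodes at times $t$ and $t+p$ are equal. At both times agent 1 is in the occupied interior node that has exactly $N(t)$ occupied interior nodes before it. Hence $w(t+p)=w(t)$. If $k\ge2$, then agents 1 and 2 crash at time $t+p$. If $k=1$, then $T=p$ and the tour never visits $x_0$. Both are impossible, so $f$ is nowhere-zero. \qed

\medskip

In a cubic graph, the flows with loads at most $p$ are exactly the $(p+1)$-flows. Applying Theorem \ref{long} for $p\le5$, together with (F2), gives the following.

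\begin{cor}\label{cubic}
If $G$ arises from a 2-edge-connected cubic graph $H$ by replacing each edge with a path of length at least 28, then $h(G)=\varphi(H)-1$.
\end{cor}

\noindent{\bf Example 1.}
Such subdivisions of $K_{3,3}$, of $K_4$ and of the Petersen graph have headway 2, 3 and 4, respectively.

\medskip

\noindent{\bf Example 2.}
The necessity in Theorem \ref{long} does not extend to arbitrary agencies. Let $G$ consist of two cycles of length $2L$ joined by a path of length $L\ge2$. It is a subdivision of a graph with a bridge, and such a graph has no nowhere-zero flow. So $h(G)\to\infty$ as $L\to\infty$. On the other hand, $G$ has a tour with $T=6L$ in which any two visits to the same node are at least $2L$ time units apart. A train of $L$ agents can follow this tour at delays $0,1,\dots,L-1$. This agency has $T/k=6$, but it is not cyclic.

\section{2-edge-connected subcubic graphs}

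We now drop all assumptions on the lengths of the edges.

\begin{thm}\label{sub}
\mbox{}
\begin{itemize}
\item[a)] Every 2-edge-connected subcubic graph has $h(G)\le5$. In particular, it has a feasible agency with $\alpha\le T/k\le5$.
\item[b)] Every planar 2-edge-connected subcubic graph has $h(G)\le3$.
\item[c)] All 2-edge-connected subcubic graphs have $h(G)\le4$ if and only if Tutte's 5-flow conjecture is true.
\end{itemize}
\end{thm}

By Example 1, the numbers 3 in b) and 4 in c) cannot be lowered. We derive Theorem \ref{sub} from the next result. A 2-edge-connected graph is {\bf minimally} 2-edge-connected if each of its edges lies in a cut of two edges.

\begin{thm}\label{minimal}
Let $p\in\{3,4,5\}$. If a minimally 2-edge-connected subcubic graph $G$ has a nowhere-zero $(p+1)$-flow, then $h(G)\le p$.
\end{thm}

Fix such $p$ and $G$. There may be no room to apply Claim \ref{convert}, so we cannot follow an Euler tour chosen in advance. Instead we use only slot sets that are easy to combine, and we choose the route together with the timing. The proof is an induction over the cuts of two edges.

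\begin{defn}
A set of slots is {\bf good} if it is a translate of one of the following sets.
$$
\begin{array}{ll}
p=3: & \{0\},\ \{0,1\},\ \Z_3,\\
p=4: & \{0\},\ \{0,2\},\ \{0,1,2\},\ \Z_4,\\
p=5: & \{0\},\ \{0,2\},\ \{0,2,4\},\ \{0,1,2,3\},\ \Z_5.
\end{array}
$$
\end{defn}

Good sets of equal size are translates of each other. All sets of size 1 or $p-1$ are good, and the complement of a good proper subset is good.

\begin{defn}
A {\bf segment} is a set $X\subseteq V$ with $|\delta(X)|=2$. Let one edge of $\delta(X)$ be designated as the {\bf entry}, directed into $X$, and the other as the {\bf exit}, directed out of $X$. The end of the exit in $X$ is the {\bf gate}.

An {\bf $m$-timetable} of $X$ gives directions and nonempty slot sets to all edges with an end in $X$, so that the entry and the exit have $m$ slots each, all nodes of $X$ obey the node rule, and the successor map has no cycle. Its passages then form $m$ paths from the entry to the exit, called {\bf strands}. The {\bf delay} of a 1-timetable is its exit slot minus its entry slot.
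\end{defn}

The induction will show that every segment can be used almost like a single node of degree 2.

\begin{claim}\label{induction}
The following hold for every segment $X$ and either choice of its entry.
\begin{itemize}
\item[a)] For $2\le m\le p$ there is an $m$-timetable in which the slot set of the entry is good, the exit is the only edge leaving the gate, and the arrival set at the gate is good.
\item[b)] All elements of $\Z_p$, with at most one exception, are delays of 1-timetables. If $p=3$, there is no exception.
\end{itemize}
\end{claim}

In a), the slot set of the exit may be replaced by any set that the node rule permits at the gate, and the result is still an $m$-timetable. We say that the gate can {\bf emit} these sets.

We need four preparatory claims. The first describes the structure of segments. Note that every segment $X$ induces a connected subgraph, since each component of $G[X]$ is incident with at least two edges of $\delta(X)$.

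\begin{claim}\label{structure}
Let $X$ be a segment with $|X|\ge2$. Then one of the following holds.
\begin{itemize}
\item[a)] $X$ is the disjoint union of two segments that are joined by one edge, and each of them is incident with one edge of $\delta(X)$.
\item[b)] The maximal segments properly contained in $X$ are pairwise disjoint and nonadjacent. The remaining nodes of $X$ form an independent set $U$ of nodes of degree 3, and the two edges of $\delta(X)$ end in distinct nodes of $U$.
\end{itemize}
\end{claim}

\pf{Claim \ref{structure}}
If $G[X]$ has a bridge with sides $X_1,X_2$, then $|\delta(X_1)|+|\delta(X_2)|=4$. Both terms are at least 2, which gives a).

Otherwise $G[X]$ is 2-edge-connected. As $G$ is subcubic, the edges of $\delta(X)$ have distinct ends $u,u'$ in $X$. A segment $Y\subsetneq X$ sends at least two edges to $X-Y$, so it contains neither $u$ nor $u'$. Suppose that two such segments $Y,Y'$ intersect or are adjacent. Then $|\delta(Y\cup Y')|\le2$, by submodularity if they intersect, and by counting if they are disjoint. So $Y\cup Y'$ is a segment, and it misses $u$. Hence the maximal ones are disjoint and nonadjacent, and $u,u'\in U$. A node of degree 2 is itself a segment, so all nodes of $U$ have degree 3.

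Finally, any edge $e$ of $G[X]$ lies in a cut of $G$ with two edges. Both are in $G[X]$, because $G[X]$ is 2-edge-connected. The segment $V-X$ induces a connected subgraph, so it lies on one side of this cut together with $u$ and $u'$. The other side is a segment properly contained in $X$, and it contains an end of $e$. Thus $U$ is independent. \qed

\medskip

The second claim lets us prescribe a flow at one node. The counting argument is known (see Sekine, Zhang \cite{SZ} and Kochol \cite{Kochol}), and we include it for completeness.

\begin{claim}\label{prescribe}
Let $K$ be a loopless cubic graph with a nowhere-zero $q$-flow, and let $g$ be a node. Any choice of directions and values in $\{1,\dots,q-1\}$ on the three edges at $g$, with inflow equal to outflow at $g$, extends to a nowhere-zero $q$-flow.
\end{claim}

\pf{Claim \ref{prescribe}}
Extend the given directions to an orientation of $K$. Take any three nonzero values of $\Z_q$ on $\delta(g)$ that are balanced at $g$. For $F\subseteq E(K-g)$, count their extensions to $\Z_q$-flows that vanish outside $F\cup\delta(g)$. If the three edges at $g$ all lead to one component of $(V(K)-g,F)$, the count is $q^{\beta}$, where $\beta$ is the cycle rank of this graph. Otherwise some component receives exactly one of the three edges, and the count is 0. By inclusion and exclusion, the number of nowhere-zero extensions does not depend on the three values. It is positive for some values, hence also for the prescribed ones.

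By (F1) we get a nowhere-zero $q$-flow $f$ that agrees with the prescription modulo $q$. The prescribed values are $a$, $b$ and $a+b$, the last one on an edge $e$, say. If $f(e)=a+b-q$, temporarily reorient the edges to make $f$ positive, and subtract $q$ along a directed cycle through $e$. This gives a congruent nowhere-zero $q$-flow with $f(e)=a+b$ in the original orientation. The other two values at $g$ lie in $\{a,a-q\}$ and $\{b,b-q\}$ and add up to $a+b$. So they are $a$ and $b$. \qed

\medskip

The third claim is a form of Fleury's rule for constructing Euler tours \cite{Fleury}. To {\bf split off} a node $v$ of an Eulerian digraph, we pair its entering arcs with its leaving arcs, concatenate paired arcs, and delete $v$. The pairing is {\bf bad} if the resulting digraph is disconnected, or if some loops at $v$ close up into a cycle and are lost.

\begin{claim}\label{fleury}
Let $v$ be a node of a connected Eulerian digraph $D$ with at least two nodes. Suppose that the arcs leaving $v$ are partitioned into one or two bundles, and that each bundle is either a single loop or a set of arcs with a common head other than $v$. If there is one bundle, no pairing is bad. If there are two, then all bad pairings distribute the entering arcs between the bundles in the same way.
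\end{claim}

\pf{Claim \ref{fleury}}
The new digraph contains $D-v$ as a spanning subgraph, and every component of $D-v$ receives an arc from $v$. In particular, some bundle is not a loop. With one bundle, $D-v$ is connected and there is no loop, so no pairing is bad.

If one of two bundles is a loop, then again $D-v$ is connected. A bad pairing must pair the loop with itself, which determines the distribution. If neither bundle is a loop, a pairing can be bad only if $D-v$ has two components, one for each bundle, and every entering arc is sent back to its own component. This also determines the distribution. \qed

\medskip

The fourth claim is the timing step. Under a positive flow, a node of degree 3 is either a {\bf merge}, where values $a$ and $b$ enter and $a+b$ leaves, or a {\bf fork}, where $a+b$ enters and $a$ and $b$ leave.

\begin{claim}\label{local}
Let $v$ be a merge or a fork with $a+b\le p$. Assume the following.
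\begin{itemize}
\item Each heavy edge entering $v$ comes from its own gate, whose arrival set is a given good set of the corresponding size.
\item On each light edge at $v$ at most one slot is {\bf barred}, and none is if $p=3$.
\item If $v$ is a fork, at most one distribution of the incoming strands between the two leaving edges is {\bf banned}.
\end{itemize}
Then the three edges at $v$ can be given good slot sets, with sizes equal to their values, so that the node rule holds at $v$ and at these gates, the arrival set at $v$ is good, no barred slot is used, and the banned distribution does not occur.
\end{claim}

\pf{Claim \ref{local}}
A gate with good arrival set $A$ can emit the good sets $A$ and $A+1$, which differ unless $A=\Z_p$. If $p=5$ and $A=\{0,2\}$, it can also emit $\{1,4\}$ and $\{2,4\}$. So for $p=5$ a gate with two strands can emit four of the five good pairs. Let $a\le b$.

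\medskip

Suppose that $v$ is a merge. It is enough to find disjoint good sets on the entering edges whose union $B$ is good, since $v$ can then use the departure set $B+1$.

Case $a=b=1$. Use slots $x$ and $x+2$. At most two values of $x$ are excluded.

Case $a=1$, $b=p-1$. The gate can emit two different sets. For at least one of them the missing slot is not barred on the light edge.

Case $a=1$, $2\le b\le p-2$. Let the gate emit a good set. There are two slots that extend it to a good set of size $b+1$, and one of them is not barred. Indeed, for $b=p-2$ both missing slots work, and for $p=5$ the set $\{0,2\}$ is extended by 3 and by 4.

Case $a=2$, $p=4$. Both gates can emit both good pairs.

Case $a=2$, $p=5$. Two good pairs are compatible with what the second gate can emit. For $b=2$ these are the two good pairs disjoint from an emitted good pair, such as $\{1,3\}$ and $\{1,4\}$ for $\{0,2\}$. For $b=3$ they are the complements of two good triples that it can emit. The first gate can emit at least one of the two pairs. The union has size 4 or 5, so it is good.

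\medskip

Suppose that $v$ is a fork. Let $m=a+b$, and let $e$ be a leaving edge of value $a$. Nobody waits at the gate unless we say otherwise.

Case $a=2$. Let nobody wait at $v$. If $m=4$, the departure set is a translate of $\{0,2\}\cup\{1,3\}$, and either pair can be sent to $e$. If $m=5$, any good pair can be sent to $e$. So there are at least two distributions to choose from.

Case $m=2$. Choose a distribution that is not banned. If $p\ge4$, both windows at $v$ contain at least two slots, so the barred slots can be avoided. If $p=3$, nothing is barred.

Case $a=1$, $m\ge3$. We give three solutions in which $e$ receives three different strands in three different slots. The ban excludes at most one of them, and so does the barred slot. If $m=p$, any strand can be sent to $e$ without waiting. The remaining possibilities are listed below, up to translation. Each tuple gives the slots of the strands in a fixed order, and the strand sent to $e$ is underlined.
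$$
\begin{array}{cc|l|lll}
p&m&\text{arrivals}&\multicolumn{3}{c}{\text{departures from }v}\\ \hline
5&3&(0,2,4)\text{ at }v&(\underline1,3,5)&(2,\underline3,5)&(1,3,\underline5)\\
5&4&(0,1,2,3)\text{ at }v&(\underline1,2,3,5)&(1,\underline2,3,4)&(1,2,\underline3,4)\\
4&3&(0,1,2)\text{ at the gate}&(\underline2,3,5)&(2,\underline3,4)&(2,4,\underline5)
\end{array}
$$
In the last row the gate emits $(1,2,3)$ in the first two solutions, and $(1,2,4)$ in the third. In every solution the slots that are not underlined form a good set. \qed

\pf{Claim \ref{induction}}
We use induction on $|X|$. If $X$ is a single node, both parts follow from the node rule.

In case a) of Claim \ref{structure}, the strands pass through two smaller segments one after the other. Take a timetable of the first, let nobody wait at its gate, and translate a timetable of the second so that they agree on the common edge. This proves part a). Varying the timetable of the second segment proves part b).

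Now consider case b) of Claim \ref{structure}. Let $v_0\in U$ be the head of the entry, and let $g\in U$ be the gate. Contract $V-X$ and each maximal segment properly contained in $X$ to a node of degree 2, and suppress these nodes. We get a cubic graph $K$ on $U$. It is 2-edge-connected, hence loopless, and it inherits a nowhere-zero $(p+1)$-flow. One edge $r=gv_0$ of $K$ stands for $V-X$. Every other edge $e$ stands for a segment $Y_e\subsetneq X$.

\medskip

\noindent{\it The flow.}
Fix $m\in\{1,\dots,p\}$. We prescribe that $r$ leaves $g$ with value $m$, and that
\begin{itemize}
\item if $m\ge2$, the other two edges enter $g$, with values 1 and $m-1$;
\item if $m=1$, one of them leaves $g$ with value 1 and the other enters with value 2.
\end{itemize}
Extend this by Claim \ref{prescribe}, and orient $K$ so that the flow is positive. Among the positive $(p+1)$-flows with these values at $g$, choose $f$ with the least sum. No heavy edge of $K-r$ leaves $g$. So a directed cycle of heavy edges in $K-r$ would avoid $g$, and we could subtract 1 along it. Hence we can order $U$ so that all heavy edges of $K-r$ point forward and $g$ is last.

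The direction of an edge $e\ne r$ determines the entry of $Y_e$. For each heavy $e\ne r$, fix an $f(e)$-timetable of $Y_e$ as in part a), by induction. We will only translate it and choose what its gate emits.

\medskip

\noindent{\it The timing.}
We process the nodes of $U$ in order, applying Claim \ref{local} to each. When the tail of a heavy edge $e\ne r$ has been processed, the entry of $Y_e$ has a good slot set, and we translate the timetable of $Y_e$ to match it. Thus the gate of $Y_e$ has a known good arrival set before the head of $e$ is processed.

On a light edge $e\ne r$, nothing is barred at the end that is processed first. At the other end we bar the slot, if there is one, that would require the exceptional delay of $Y_e$. When both ends have been processed, we insert a suitable 1-timetable of $Y_e$, which exists by induction.

The two ends of $r$ are the entry and the exit of $X$. We treat them as unrelated edges with no barred slots. If $m\ge2$, we imagine that the entry comes from a gate with an arbitrary good arrival set of size $m$.

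\medskip

\noindent{\it The route.}
The bans are used to keep the successor map free of cycles. We maintain a connected Eulerian digraph $D$ on the unprocessed nodes and one extra node $\omega$. Initially it has $f(e)$ copies of each edge $e\ne r$, together with $m$ arcs from $\omega$ to $v_0$ and $m$ arcs from $g$ to $\omega$. The copies of $e$ stand for the strands of $Y_e$. When $v$ is processed, we split it off according to the successor map at $v$.

At that moment a heavy edge leaving $v$ leads to another unprocessed node or to $\omega$, so its copies are still parallel arcs. A light edge leaving $v$ gives a single arc of $D$, possibly a loop. Hence Claim \ref{fleury} applies. At a merge no pairing is bad, and at a fork all bad pairings are avoided by banning one distribution. In the end only $\omega$ remains and no cycle has been lost. So every passage lies on a path from the entry to the exit, and we have an $m$-timetable of $X$.

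If $m\ge2$, then $g$ is a merge. The slot set of the entry and the arrival set at $g$ are good by Claim \ref{local}. This proves part a).

\medskip

\noindent{\it The delays.}
Let $m=1$, and stop just before processing $g$. The entry slot is now fixed, since $v_0\ne g$. Let $e$ be the edge of value 2 that enters $g$. Choose a strand of $Y_e$ that may be sent to the exit without violating the ban. Suppose that it arrives at the gate of $Y_e$ in slot $x$, and the other strand in slot $y$, where $x<y<x+p$.

For any $s\in\{x+2,\dots,x+p\}$, let this gate emit
$$x'=\min\{s-1,y\}\in(x,y],\qquad y'=\max\{s,y+1\}\in(y,x+p].$$
Then $s\in(x',y']$, so the chosen strand can leave $g$ in slot $s$. The difference $y'-x'$ equals $y+2-s$ if $s\le y+1$, and $s-y$ otherwise. Hence
$$y'-x'\le\max\{y-x,\ p-(y-x)\}.$$
It follows that the window $(y',x'+p]$ of the other strand at $g$ is nonempty. If $p\ge4$, it has at least two slots, because $\{x,y\}$ is good, and so a barred slot can be avoided. Thus every exit slot other than $x+1$ can be achieved. This proves part b) for $p\ge4$.

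For $p=3$ it is enough to find two runs of the procedure with the same entry slot and different values of $x$. Let $z$ be the tail of $e$. All values are at most 3, so $e$ is the only heavy edge leaving $z$. We may therefore process $z$ immediately before $g$. The two runs will agree until $z$ is reached.

Suppose that $z$ is a merge. Its entering edges are light. Let one of them, the entry if $z=v_0$, arrive in slot 0. In the first run the arrivals are $(0,1)$ and the departures are $(1,2)$. In the second run the arrivals are $(0,2)$ and the departures are $(2,3)$. The pairings are the same, and the timetable of $Y_e$ is translated by 1. Sending the same strand to the exit in both runs gives different values of $x$.

Suppose that $z$ is a fork, with entering value 3. Then $z\ne v_0$, since a light edge enters $v_0$. The digraph $D$ has the nodes $z,g,\omega$, two arcs from $z$ to $g$, and one arc from $g$ to $\omega$. Its other three arcs all enter $z$, and they start at $\omega$, $z$ and $g$. Call them $A_\omega,A_z,A_g$. They fill all slots at $z$, so their successors depart in fixed distinct slots $s_\omega,s_z,s_g$. There are two ways to finish with a single strand:
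\begin{itemize}
\item Traverse the arcs in the order $A_\omega,A_z,A_g$. Then $A_z$ and $A_g$ continue through $Y_e$, and $A_g$ continues to the exit.
\item Traverse them in the order $A_\omega,A_g,A_z$. Then $A_\omega$ and $A_z$ continue through $Y_e$, and $A_z$ continues to the exit.
\end{itemize}
The timetable of $Y_e$ is fixed up to translation. So there is a constant $c$ such that the entry set $\{j,j+1\}$ leads to the arrival set $\{j+c,j+1+c\}$ at its gate. Moreover, the order of the two strands is either always kept or always exchanged. If it is kept, then $x$ equals $s_g+c$ in the first run and $s_z+c$ in the second. If it is exchanged, then $x$ equals $s_z+c$ in the first run and $s_\omega+c$ in the second. In both cases the two values differ. \qed

\pf{Theorem \ref{minimal}}
The graph has a segment, and by Claim \ref{structure} a smallest segment is a single node $v$. By Claim \ref{induction}, the segment $V-v$ has a 1-timetable, and its passages form one strand. The node $v$ has one arrival and one departure, so it obeys the node rule and closes the strand into a cycle. Now Claim \ref{single} applies. \qed

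\pf{Theorem \ref{sub}}
Given a 2-edge-connected subcubic graph, take a minimally 2-edge-connected spanning subgraph. A feasible agency in the subgraph is also one in the whole graph. By (F2), Theorem \ref{minimal} applies to the subgraph with $p=5$, and with $p=3$ in the planar case. If the 5-flow conjecture holds, it applies with $p=4$.

Conversely, suppose that all 2-edge-connected subcubic graphs have headway at most 4. By Corollary \ref{cubic}, every 2-edge-connected cubic graph has flow number at most 5. The conjecture follows by (F4). \qed

\section{Optimization problems}

Computing $h(G)$ is NP-hard, because of the connection with Hamiltonian cycles. Our results show that it remains hard on long subdivisions of cubic graphs, which are never Hamiltonian.

\begin{thm}\label{complexity}
Among the graphs $G$ described in Corollary \ref{cubic}, it can be decided in polynomial time whether $h(G)\le2$, but it is NP-complete to decide whether $h(G)\le3$.
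\end{thm}

\pf{Theorem \ref{complexity}}
By Corollary \ref{cubic} and (F3), the first condition says that $H$ is bipartite, and the second says that $H$ is 3-edge-colorable. Deciding 3-edge-colorability of cubic graphs is NP-complete (Holyer \cite{Holyer}). This remains so for 2-edge-connected ones, since a cubic graph with a bridge is never 3-edge-colorable. A feasible cyclic agency with headway at most 3 has $T\le3n$, so the problem is in NP. \qed

\medskip

By Theorem \ref{sub}, lowering our bound from 5 to 4 with cyclic agencies would prove the 5-flow conjecture. Other agencies can use a long path in both directions, as in Example 2, so the following question may be easier. We leave it open.

\begin{problem}
Does every 2-edge-connected subcubic graph have a feasible agency, not necessarily cyclic, with $T/k\le4$?
\end{problem}

\begin{thebibliography}{99}

\bibitem{AH} K. Appel and W. Haken, \emph{Every planar map is four colorable}, Contemporary Mathematics 98, American Mathematical Society, 1989.

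\bibitem{Fleury} M. Fleury, \emph{Deux probl\`emes de g\'eom\'etrie de situation}, Journal de math\'ematiques \'el\'ementaires (1883), 257--261.

\bibitem{Holyer} I. Holyer, \emph{The NP-completeness of edge-coloring}, SIAM J. Comput. 10 (1981), 718--720.

\bibitem{JW} B. Jackson and N. C. Wormald, \emph{$k$-walks of graphs}, Australas. J. Combin. 2 (1990), 135--146.

\bibitem{Kochol} M. Kochol, \emph{Polynomials counting nowhere-zero chains in graphs}, Electron. J. Combin. 29 (2022), P1.19.

\bibitem{MY} L. McManamon and J. Yu, \emph{Makespan bounds for synchronous pebble motion on graphs}, arXiv:2611.05839, 2026.

\bibitem{PV} Gy. Pap and J. Varny\'u, \emph{Synchronized traveling salesman problem}, arXiv:2012.00311, 2020.

\bibitem{SZ} K. Sekine and C.-Q. Zhang, \emph{Decomposition of the flow polynomial}, Graphs Combin. 13 (1997), 189--196.

\bibitem{SU} P. Serafini and W. Ukovich, \emph{A mathematical model for periodic scheduling problems}, SIAM J. Discrete Math. 2 (1989), 550--581.

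\bibitem{Seymour} P. D. Seymour, \emph{Nowhere-zero 6-flows}, J. Combin. Theory Ser. B 30 (1981), 130--135.

\bibitem{Tutte} W. T. Tutte, \emph{A contribution to the theory of chromatic polynomials}, Canad. J. Math. 6 (1954), 80--91.

\bibitem{YR} J. Yu and D. Rus, \emph{Pebble motion on graphs with rotations: efficient feasibility tests and planning algorithms}, Algorithmic Foundations of Robotics XI, Springer, 2015, 729--746.

\bibitem{Zhang} C.-Q. Zhang, \emph{Integer flows and cycle covers of graphs}, Marcel Dekker, 1997.

\end{thebibliography}

\end{document}
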